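# On Synchronizability of Unstable Linear Systems by Linear Diffusive Protocols over Directed Switching Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how unstable identical linear systems may be if a linear diffusive protocol is to synchronize them over a directed switching network. Such a protocol is a finite-dimensional linear controller, the same at every node, driven only by weighted sums of relative outputs and relative controller states. Synchronization is required to be exponential, uniformly over a bounded, shift-invariant class of topologies. Three results are proved. First, if a time-varying protocol synchronizes at some rate, then a stable time-invariant protocol does so at any prescribed smaller rate. Second, when relative states are measured, a protocol exists if and only if $(A,B)$ is stabilizable and the spectral abscissa of $A$ is below a Chebyshev-type exponent $\kappa$ that depends on the class alone. Third, $\kappa=\infty$ for every uniformly jointly connected class with finitely many graphs, a dwell time and zero entropy. For these classes relative outputs suffice, and every stabilizable and detectable system can be synchronized, however unstable it is. In particular, one time-invariant protocol serves all jointly connected periodic schedules with a given finite set of digraphs, dwell time and bound on the period. An exactly solved example shows that the entropy assumption cannot be dropped. The results concern existence, and the order of the protocols is not estimated.

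**Index Terms**—Synchronization control, directed switching topology, unstable linear system, consensusability, entropy.

## I. Introduction

Whether a network synchronizes depends on the dynamics of its nodes, on the coupling law and on the communication topology. For linear systems over a fixed digraph, the existence question is settled. Stabilizability and a directed spanning tree suffice when relative states are measured [2]. With detectability and an exchange of controller states, relative outputs suffice [3]. The degree of instability of the nodes plays no role. Over a switching network that is only jointly connected, integrators still reach consensus [4], [5]. Unstable systems, however, drift apart while they are disconnected, and it is natural to ask exactly how much instability such a network can overcome.

One line of work excludes exponential instability. Su and Huang [6] treat marginally stable systems over undirected graphs with a static gain. Scardovi and Sepulchre [7] use a dynamic protocol for directed graphs, assuming that the spectrum of the system matrix lies in the closed left half-plane.

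A second line admits instability that is dominated by the contraction of the network. Qin and Yu [8] allow weakly unstable modes when the input matrix has full row rank. Qin, Ma, Yu and Wang [1], whose paper is our starting point, split the error along the ranges and kernels of the Laplacians. Working with periodic directed switching, they give a sufficient condition that weighs decay on the ranges against growth on the kernels. For undirected graphs and controllable systems, Wang, Zhu and Feng [9] show that a static gain exists when the spectral abscissa is below an exponent defined by products of the kernel projections. Chen, Liu and Huang [10] recently proved a leader-following counterpart. These conditions do not say what the best linear protocol can do. Outside the linear diffusive class, arbitrary instability can be handled in distributed estimation by keeping track of the age of information [11].

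In this paper we consider all linear diffusive protocols at once. The closed loop of any such protocol is a series in time-ordered products of Laplacians. Conversely, we show how to turn a contracting polynomial in these products into a stable time-invariant protocol. For uniform exponential synchronization over a bounded, shift-invariant class $\Sigma$ of topologies, this gives the following contributions.

1. Time-varying protocols, and hence a common clock, give no advantage in solvability or in the supremal rate (Theorem 1). This differs from the gain margin problem, where periodic controllers outperform time-invariant ones [12].

2. With relative states, synchronization is possible if and only if $(A,B)$ is stabilizable and $\max\operatorname{Re}\lambda(A)<\kappa(\Sigma)$ (Theorem 2). No symmetry or dwell time is assumed.

3. Suppose that $\Sigma$ is uniformly jointly connected and has finitely many graphs, a dwell time and zero entropy. Then there is no limit on the instability, even with relative outputs (Theorem 3). Thus the existence conditions under piecewise constant periodic switching are those of a fixed graph (Corollary 1). The protocol need not know the order of the graphs, the switching instants or the exact period.

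Several ingredients have earlier sources. Polynomials in a network matrix are used to accelerate consensus in [13], and to reach it in finite time on a fixed graph in [14]. The realization of separable Volterra kernels by bilinear systems is classical [15]. Building an invertible stable system from factors close to the identity is a device from strong stabilization [16]. Here the factors are noncommuting time-varying operators that depend on an unknown topology.

Section II formulates the problem and Section III collects technical lemmas. Section IV relates protocols to polynomials without any connectivity assumption. The main results are stated in Section V and proved in Section VI. Section VII concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|f\|_t=\sup_{0\le s\le t}\|f(s)\|$. The largest real part of an eigenvalue of $A$ is $\alpha(A)$. An $n\times n$ matrix $M$ applied to a vector of $\mathbb R^d\otimes\mathbb R^n$ means $I_d\otimes M$. The letter $c$ denotes constants that do not depend on time, on the initial state or on the topology chosen from $\Sigma$.

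## II. Graph Theory and Problem Formulation

### A. Graph and Matrix Theory Notions

A digraph on $N\ge2$ nodes has weights $a_{ij}\ge0$, where $a_{ij}>0$ means that node $i$ receives from node $j$. Its Laplacian is defined by $(Lx)_i=\sum_j a_{ij}(x_i-x_j)$.

Put $d=N-1$ and fix $R\in\mathbb R^{d\times N}$ whose rows form an orthonormal basis of $\mathbf 1_N^\perp$. The reduced Laplacian $\tilde L=RLR^{\mathrm T}$ satisfies

$$RL=\tilde LR,\qquad L=LR^{\mathrm T}R.\tag{1}$$

If the graph has a directed spanning tree, then zero is a simple eigenvalue of $L$ [4], so $\tilde L$ is nonsingular. For a stacked vector $f=\operatorname{col}(f_1,\dots,f_N)$ we write $\tilde f=(R\otimes I)f$. It vanishes exactly when all $f_i$ agree.

**Definition 1.** A *topology* is a Borel map $t\mapsto L(t)$ from $[0,\infty)$ to the Laplacians of order $N$. Its shift is $(\theta_sL)(t)=L(t+s)$. A *class* is a nonempty set $\Sigma$ of topologies that is closed under all shifts $\theta_s$, $s\ge0$, and satisfies a common bound $\|L(t)\|\le\ell$.

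Theorems 1 and 2 hold for every class. Theorem 3 uses two further assumptions, the first of which is the setting of [1].

**Assumption 1.** There are a finite set $\mathcal L$ of Laplacians and constants $\tau,T>0$ with the following properties. Each $L\in\Sigma$ is right-continuous and piecewise constant with values in $\mathcal L$. Its switching instants are at least $\tau$ apart. The union of its graphs over any interval $[t,t+T)$ has a directed spanning tree.

Under Assumption 1, put $h=\tau/2$ and call $(L(0),L(h),\dots,L(kh))$ the *$k$-word* of $L$. Let $W(k)$ be the number of distinct $k$-words of members of $\Sigma$.

**Assumption 2.** The *entropy* $\limsup_{k\to\infty}\ln W(k)/(kh)$ is zero.

### B. System Model and Problem of Interest

Consider the systems

$$\dot x_i=Ax_i+Bu_i,\qquad y_i=Cx_i,\qquad x_i\in\mathbb R^n,\quad i=1,\dots,N.\tag{2}$$

A *protocol* has the form

$$\dot\eta_i=F\eta_i+G\zeta_i,\qquad u_i=H\eta_i+J\zeta_i,\qquad
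\zeta_i=\sum_{j=1}^N a_{ij}(t)\begin{bmatrix}y_i-y_j\\ \eta_i-\eta_j\end{bmatrix}.\tag{3}$$

The state $\eta_i$ may have any finite dimension. The matrices $F,G,H,J$ may be locally bounded Borel functions of time. They may depend on $(A,B,C)$ and $\Sigma$, but not on $i$ or on which $L\in\Sigma$ occurs. The synchronization error is $e=\tilde x$.

**Definition 2.** A protocol *synchronizes over $\Sigma$ at rate $\gamma>0$* if

$$\|e(t)\|\le c\,\mathrm e^{-\gamma t}\|e(0)\|$$

for all $L\in\Sigma$, all $x(0)$, and $\eta(0)=0$. It is a *stable time-invariant solution with rate $\gamma$* if $F,G,H$ are constant, $J=0$, $F$ is Hurwitz, and

$$\|e(t)\|+\|\eta(t)\|\le c\,\mathrm e^{-\gamma t}\big(\|e(0)\|+\|\eta(0)\|\big)\tag{4}$$

for all $L\in\Sigma$ and all initial states.

The problem is to decide when such protocols exist. We prove necessity for the first, weaker notion and sufficiency for the second.

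**Remark 1.** The form (3) contains the static law of [1] and the dynamic state-feedback law of [7]. It also covers leader-following, since a node that never receives and has $\eta_i(0)=0$ keeps $u_i=0$. Under (4) all inputs decay exponentially, so the synchronized motion retains the open-loop dynamics.

## III. Technical Lemmas

This section introduces the algebraic objects of the paper. The lemmas are proved in the Appendix.

**Definition 3.** An *error polynomial* of length $D\ge0$ for $(A,C)$ is a function of the topology of the form

$$P(L)=I_d\otimes \mathrm e^{AD}+\sum_{r=1}^{\bar r}\ \int\limits_{0<t_1<\dots<t_r<D}\tilde L(t_r)\cdots\tilde L(t_1)\otimes\Gamma_r(t_1,\dots,t_r)\,C\mathrm e^{At_1}\,dt_1\cdots dt_r,\tag{5}$$

where $\bar r$ is finite and the real matrix kernels $\Gamma_r$ are bounded and Borel. It is *contracting* if $\sup_{L\in\Sigma}\|P(L)\|<1$. A *scalar polynomial* is an error polynomial for $n=1$, $A=0$, $C=1$.

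If $P$ and $P'$ have lengths $D$ and $D'$, their *concatenation* is

$$(P'\diamond P)(L)=P'(\theta_DL)\,P(L).$$

It is an error polynomial of length $D+D'$. Indeed, after multiplying out, the Laplacians remain ordered in time, and each nonconstant term ends in $C\mathrm e^{At_1}$, where $t_1$ is its earliest time.

**Definition 4.** The *Chebyshev exponent* of $\Sigma$ is

$$\kappa(\Sigma)=\sup_{D>0}\frac{-\ln\varepsilon(D)}{D}\in[0,\infty],\qquad
\varepsilon(D)=\inf_p\ \sup_{L\in\Sigma}\|p(L)\|,\tag{6}$$

where $p$ ranges over the scalar polynomials of length $D$.

Each $\varepsilon(D)$ is the value of a convex minimax problem that involves only the network. The function $\varepsilon$ is at most one and, by concatenation, submultiplicative. Hence $\varepsilon(s)\le\varepsilon(D)^{\lfloor s/D\rfloor}$ for $s\ge D$, and the supremum in (6) is also the limit as $D\to\infty$.

The first lemma replaces the Cayley–Hamilton theorem when matrices can be multiplied only in their order of appearance.

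**Lemma 1.** Let $M_1,\dots,M_{d^2}\in\mathbb R^{d\times d}$ be nonsingular. Then $I_d$ is a linear combination of the products $M_{j_r}\cdots M_{j_1}$ with $r\ge1$ and $j_1<\dots<j_r$.

Next we describe what a time-invariant protocol can compute. A *Volterra operator* is a map

$$(\mathcal Vf)(t)=\sum_{r=0}^{\bar r}\ \int\limits_{0<t_0<\dots<t_r<t}\big[\tilde L(t_r)\cdots\tilde L(t_1)\otimes V_r(t_1-t_0,\dots,t-t_r)\big]f(t_0)\,dt_0\cdots dt_r,\tag{7}$$

with matrix kernels $V_r$ that are integrable on $[0,\infty)^{r+1}$ and independent of $L$. The term $r=0$ is convolution with $I_d\otimes V_0$.

A *chain of depth $r\ge0$* with inputs $f_i$ consists of the signals

$$\varphi_i^0=g_0[f_i],\qquad
\varphi_i^k=g_k\Big[\sum_j a_{ij}(t)(\varphi_i^{k-1}-\varphi_j^{k-1})\Big],\quad 1\le k\le r.\tag{8}$$

Each stage $g_k$ is a cascade of one or more filters with transfer function $1/(\lambda+1)$, acting componentwise. The output is a constant matrix times $\varphi_i^r$. A *bank* is a finite collection of chains with the same input, whose outputs are added.

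**Lemma 2.** For every Volterra operator $\mathcal V$ and every $\epsilon>0$ there is a bank whose state $\varphi$ and output $o$ satisfy

$$\|\tilde o-\mathcal V\tilde f\|_t\le\epsilon\|\tilde f\|_t+c\|\varphi(0)\|,\qquad
\|\tilde\varphi\|_t\le c\big(\|\tilde f\|_t+\|\varphi(0)\|\big)$$

for all $L\in\Sigma$ and all locally bounded Borel inputs $f$. If $V_0=0$, all chains can be taken of depth at least one.

Finally, let $\Sigma_{\rm per}(\mathcal L,\tau,T)$ consist of all topologies that have the properties in Assumption 1 and are periodic with some period at most $T$. We assume that this set is nonempty.

**Lemma 3.** $\Sigma_{\rm per}(\mathcal L,\tau,T)$ is a class of zero entropy.

## IV. Evolution of Systems Without Connectivity Requirement

In this section $\Sigma$ is an arbitrary class.

### A. From a Protocol to a Polynomial

**Proposition 1.** Suppose that a protocol synchronizes over $\Sigma$ at rate $\gamma$, and let $0\le\gamma'<\gamma$. Then $(A+\gamma'I,B)$ is stabilizable, and $(A+\gamma'I,C)$ has a contracting error polynomial.

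*Proof.* If $q\ne0$, $q^*A=\lambda q^*$ and $q^*B=0$, then $(I_d\otimes q^*)e(t)=\mathrm e^{\lambda t}(I_d\otimes q^*)e(0)$. Hence $\operatorname{Re}\lambda\le-\gamma$, which gives stabilizability.

Let $\chi_i=\operatorname{col}(x_i,\eta_i)$. By (1),

$$\dot{\tilde\chi}=\big(I_d\otimes\mathcal A(t)+\tilde L(t)\otimes\mathcal B(t)\big)\tilde\chi,\qquad
\mathcal A=\begin{bmatrix}A&BH\\0&F\end{bmatrix},\quad
\mathcal B=\begin{bmatrix}BJ\\G\end{bmatrix}\begin{bmatrix}C&0\\0&I\end{bmatrix}.$$

Let $\Psi$ be the transition matrix of $\mathcal A$. Iterated variation of constants gives the transition matrix of $\tilde\chi$ on $[0,D]$ as

$$I_d\otimes\Psi(D,0)+\sum_{r\ge1}\ \int\limits_{0<t_1<\dots<t_r<D}\tilde L(t_r)\cdots\tilde L(t_1)\otimes\Psi(D,t_r)\mathcal B(t_r)\Psi(t_r,t_{r-1})\cdots\mathcal B(t_1)\Psi(t_1,0)\,dt_1\cdots dt_r.$$

For fixed $D$ the series converges uniformly on $\Sigma$, because the $r$-th domain has volume $D^r/r!$. Moreover,

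$$\Psi(t,0)\begin{bmatrix}I\\0\end{bmatrix}=\begin{bmatrix}\mathrm e^{At}\\0\end{bmatrix},\qquad
\mathcal B(t)\begin{bmatrix}\mathrm e^{At}\\0\end{bmatrix}=\begin{bmatrix}BJ\\G\end{bmatrix}\begin{bmatrix}C\mathrm e^{At}\\0\end{bmatrix}.$$

Thus, for $\eta(0)=0$, the map $e(0)\mapsto e(D)$ is a uniform limit of error polynomials for $(A,C)$. Multiplication by $\mathrm e^{\gamma'D}$ turns these into error polynomials for $(A+\gamma'I,C)$. The rescaled limit has norm at most $c\,\mathrm e^{-(\gamma-\gamma')D}$. Choose $D$ so that this is below $1/2$, and truncate the series. ∎

### B. From a Polynomial to a Time-Invariant Protocol

With a common clock, the agents could apply a contracting polynomial once every $D$ time units. A time-invariant protocol has to apply its corrections continuously, so that they overlap. It must also be stable by itself, which excludes keeping an uncorrected copy of an unstable $A$. The operator (10) below deals with both difficulties. It is invertible because each factor is close to the identity. Its part without Laplacians is stable because the intermediate poles cancel.

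**Proposition 2.** Let $\gamma>0$. Suppose that $(A+\gamma I,B)$ is stabilizable and $(A+\gamma I,C)$ has a contracting error polynomial. Then there is a stable time-invariant solution with rate $\gamma$.

*Proof.* Multiplication by $\mathrm e^{\gamma t}$ maps closed-loop solutions for $(A,F-\gamma I)$ to closed-loop solutions for $(A+\gamma I,F)$, with the other matrices unchanged. We therefore rename $A+\gamma I$ as $A$. It suffices to construct constant $F,G,H$, with $F$ Hurwitz and $J=0$, such that

$$\|e(t)\|+\|\eta(t)\|\le c\,r_0,\qquad r_0:=\|e(0)\|+\|\eta(0)\|.\tag{9}$$

*Step 1: An invertible operator.* Let $P$ be contracting, of length $D$. For $s=kD+s'$ with $0\le s'<D$, let $P_s$ be the concatenation of $k$ copies of $P$ followed by $I_d\otimes \mathrm e^{As'}$. By shift invariance, there are $c_0,\beta>0$ such that $\|P_s(L)\|\le c_0\mathrm e^{-\beta s}$ on $\Sigma$.

Put $\delta=\beta/(2c_0)$, and choose an integer $m\ge1$ with $b:=m\delta>\alpha(A)$. Define

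$$(\mathcal P_jw)(t)=\int_0^t \mathrm e^{-j\delta(t-t_0)}P_{t-t_0}(\theta_{t_0}L)\,w(t_0)\,dt_0,$$

$$\mathcal U=(I-\delta\mathcal P_m)\cdots(I-\delta\mathcal P_1).\tag{10}$$

Since $\|\delta\mathcal P_jw\|_t\le\frac12\|w\|_t$, every locally bounded Borel $w$ satisfies

$$\|w\|_t\le2^m\|\mathcal Uw\|_t.\tag{11}$$

Multiplying out (10) gives

$$(\mathcal Uw)(t)=w(t)-\int_0^tQ_{t-t_0}(\theta_{t_0}L)\,w(t_0)\,dt_0,$$

where

$$Q_s=\sum_{k=1}^m(-1)^{k-1}\delta^k\sum_{1\le j_1<\dots<j_k\le m}\ \int\limits_{\substack{s_1+\dots+s_k=s\\ s_i\ge0}}\mathrm e^{-\delta\sum_i j_is_i}\;P_{s_k}\diamond\dots\diamond P_{s_1}\;ds_1\cdots ds_{k-1}.\tag{12}$$

For $k=1$ the integral means evaluation at $s_1=s$. In particular, $\|Q_s(L)\|\le c(1+s)^{m-1}\mathrm e^{-\beta s}$.

Each concatenation in (12) has constant term $I_d\otimes \mathrm e^{As}$. The constant term of $Q_s$ is therefore $q(s)\,I_d\otimes \mathrm e^{As}$, where the Laplace transform of the scalar function $q$ satisfies

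$$1-\hat q(\lambda)=\prod_{j=1}^m\Big(1-\frac{\delta}{\lambda+j\delta}\Big)=\frac{\lambda}{\lambda+b}.$$

Thus $q(s)=b\,\mathrm e^{-bs}$. Write

$$Q_s(L)=I_d\otimes b\,\mathrm e^{(A-bI)s}+Z_s(L).\tag{13}$$

As $A-bI$ is Hurwitz, $\|Z_s(L)\|$ has an integrable majorant that is independent of $L\in\Sigma$. Fix $S>0$ so that the integral of this majorant over $[S,\infty)$ is at most $2^{-m-2}$.

For $s\le S$, a concatenation in (12) contains at most $S/D$ copies of $P$. Its kernels are finite sums of products of translates of the $\Gamma_r$, the matrix $C$, matrix exponentials and indicator functions. By Fubini's theorem, $Z_s$ has the form of the sum in (5). Its degree is bounded for $s\le S$, and its kernels are bounded and jointly Borel in $(s,t_1,\dots,t_r)$.

*Step 2: Expression through measurable quantities.* Let $v$ and $\tilde z$ be continuous signals in $\mathbb R^d\otimes\mathbb R^n$ with

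$$\dot v=Av+b\tilde z,\qquad w:=v+\tilde z.\tag{14}$$

Then $\dot v=(A-bI)v+bw$. Variation of constants and (13) give

$$(\mathcal Uw)(t)=\mathrm e^{(A-bI)t}v(0)+\tilde z(t)-\int_0^tZ_{t-t_0}(\theta_{t_0}L)\,w(t_0)\,dt_0.\tag{15}$$

Also, with a constant $c_1$ depending only on $A$ and $b$,

$$\|v\|_t+\|\tilde z\|_t\le c_1\big(\|w\|_t+\|v(0)\|\big).\tag{16}$$

Let $t\ge S$. The part of the integral in (15) over $t_0\in[t-S,t]$ is a finite sum of terms

$$\int\limits_{t-S<t_0<t_1<\dots<t_r<t}\big[\tilde L(t_r)\cdots\tilde L(t_1)\otimes\Gamma_r'\,C\big]\,\mathrm e^{A(t_1-t_0)}w(t_0)\,dt_0\cdots dt_r,\qquad r\ge1,$$

where $\Gamma'_r$ is a bounded function of the differences $t_1-t_0,\dots,t-t_r$. By (14),

$$\mathrm e^{A(t_1-t_0)}w(t_0)=v(t_1)+\mathrm e^{A(t_1-t_0)}\tilde z(t_0)-b\int_{t_0}^{t_1}\mathrm e^{A(t_1-t')}\tilde z(t')\,dt'.$$

Substitute this identity, and integrate out $t_0$ in the first and third terms. The resulting kernels are bounded, depend only on time differences, and vanish when the total lag exceeds $S$. Hence there are Volterra operators $\mathcal V_1,\mathcal V_2$ such that

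$$\int_{t-S}^tZ_{t-t_0}(\theta_{t_0}L)\,w(t_0)\,dt_0=\big(\mathcal V_1[(\tilde L\otimes C)v]\big)(t)+(\mathcal V_2\tilde z)(t),\qquad t\ge S.\tag{17}$$

Their kernels do not depend on $L$, $v$ or $\tilde z$. Every term of $\mathcal V_2$ contains the factor $\tilde L(t_1)$, so $\mathcal V_2$ has no term with $r=0$.

*Step 3: The protocol.* Choose $\epsilon>0$ with $\epsilon\,c_1\max\{1,\ell\|C\|\}\le2^{-m-2}$. Take banks for $\mathcal V_1$ and $\mathcal V_2$ from Lemma 2, the second with all depths at least one. Choose $K$ such that $A-BK$ is Hurwitz.

Agent $i$ runs both banks, denotes the sum of their outputs by $z_i$, and sets

$$\dot\xi_i=(A-BK)\xi_i-bz_i,\qquad u_i=-K\xi_i.\tag{18}$$

The input of the first bank is

$$\sum_ja_{ij}(t)\big[(y_i-y_j)-C(\xi_i-\xi_j)\big],$$

and the input of the second bank is $z_i$. Let $\eta_i$ collect $\xi_i$ and all filter states. Since $z_i$ is a linear function of $\eta_i$, this is a time-invariant protocol (3) with $J=0$.

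To see that $F$ is Hurwitz, set $\zeta_i=0$. All stages of the first bank, and the stages $k\ge1$ of the second, then have zero input and only the eigenvalue $-1$. The signal $z_i$ depends on these stages alone. It drives the remaining states, namely the stages $k=0$ of the second bank and $\xi_i$. Thus $F$ is block triangular with Hurwitz diagonal blocks.

*Step 4: The closed loop.* By (2) and (18), $v=e-\tilde\xi$ satisfies (14). The reduced input of the first bank is $(\tilde L\otimes C)v$. Lemma 2 and (16) give

$$\big\|\tilde z-\mathcal V_1[(\tilde L\otimes C)v]-\mathcal V_2\tilde z\big\|_t\le2^{-m-2}\|w\|_t+c\,r_0.$$

Together with (15), (17) and the choice of $S$, this yields

$$\|(\mathcal Uw)(t)\|\le2^{-m-1}\|w\|_t+c\,r_0\qquad\text{for }t\ge S.$$

By (1), the pair $(e,\eta)$ obeys a closed linear system with uniformly bounded coefficients. Hence $\|\mathcal Uw\|_S\le c\,r_0$ by Grönwall's inequality. Now (11) gives $\|w\|_t\le\frac12\|w\|_t+c\,r_0$, so $\|w\|_t\le c\,r_0$ for all $t$.

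A bound of this form passes to $v$ and $\tilde z$ by (16), then to $\tilde\eta$ by Lemma 2 and (18), and then to $e=v+\tilde\xi$. By (1) it passes to $\zeta$. Since $F$ is Hurwitz, it finally passes to $\eta$. This proves (9). ∎

## V. Synchronization over Switching Topologies

### A. Arbitrary Classes of Topologies

**Theorem 1.** Let $\Sigma$ be any class. If some protocol (3), possibly time-varying, synchronizes (2) over $\Sigma$ at rate $\gamma$, then for every $\gamma'\in(0,\gamma)$ there is a stable time-invariant solution with rate $\gamma'$.

When relative states are measured, as in [1], the criterion separates into one number for the system and one for the network.

**Theorem 2.** Let $\Sigma$ be any class and let $C=I_n$. The following are equivalent.

1. Some protocol (3) synchronizes (2) over $\Sigma$ at a positive rate.
2. There is a stable time-invariant solution.
3. The pair $(A,B)$ is stabilizable and

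$$\alpha(A)<\kappa(\Sigma).\tag{19}$$

If these hold and $(A,B)$ is controllable, the supremum of the attainable rates is $\kappa(\Sigma)-\alpha(A)$.

Beyond stabilizability, therefore, neither the number of inputs nor the number of unstable modes matters. For general $C$ the proof shows that 3) remains necessary. We do not claim that it is then sufficient.

### B. Jointly Connected Classes of Zero Entropy

**Theorem 3.** Let the class $\Sigma$ satisfy Assumptions 1 and 2. Then $\kappa(\Sigma)=\infty$. Moreover, every stabilizable and detectable triple $(A,B,C)$ has a stable time-invariant solution. If the triple is controllable and observable, any rate can be prescribed.

**Corollary 1.**

1. For every stabilizable and detectable $(A,B,C)$, there is one stable time-invariant solution for the whole class $\Sigma_{\rm per}(\mathcal L,\tau,T)$.
2. Let $L$ be a right-continuous, piecewise constant periodic topology with finitely many switches per period. Let $\Sigma$ be the set of its shifts, and suppose that $A$ is not Hurwitz. A synchronizing protocol exists if and only if $(A,B)$ is stabilizable, $(A,C)$ is detectable, and the union graph over one period has a directed spanning tree.

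In 1), $\mathcal L$ may be the set of all digraphs on $N$ nodes with weights in $\{0,1\}$. The design then uses only $N$, $\tau$, $T$ and $(A,B,C)$. Theorem 3 also covers aperiodic schedules. An example is a uniformly jointly connected schedule with slots of equal length, ordered by a sequence that has subexponentially many subwords.

The next example computes a finite exponent exactly and separates static from dynamic protocols.

**Example 1 (One agent asleep).** Let $N\ge3$. In the graph $L_k$, node $k$ is isolated and the other nodes form a complete undirected graph with unit weights. A *rota* is a sequence $k_1,k_2,\dots$ with $k_{j+1}\ne k_j$. It defines the topology equal to $L_{k_j}$ on $[(j-1)\tau,j\tau)$. Let $\Sigma$ consist of these topologies and their shifts. Assumption 1 holds with $T=2\tau$. We claim that

$$\kappa(\Sigma)=\frac{\ln(N-1)}{\tau}.\tag{20}$$

Let $\nu_k$ be the $k$-th column of $R$, normalized to unit length. It spans the kernel of the symmetric matrix $\tilde L_k$. Also $\sum_k\nu_k=0$, and $\nu_k^{\mathrm T}\nu_l=-1/(N-1)$ for $k\ne l$.

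For the lower bound on $\kappa$, consider the transition matrix of $\dot e=-\phi\tilde L(t)e$ on $[0,m\tau]$, with $\phi>0$ and $m\ge2$. It is a uniform limit of scalar polynomials. It is also a product of matrices of norm at most one, including the factors of at least $m-1$ consecutive full slots. As $\phi\to\infty$, we have $\mathrm e^{-\phi\tau\tilde L_k}\to\nu_k\nu_k^{\mathrm T}$. Hence $\varepsilon(m\tau)\le(N-1)^{2-m}$.

For the upper bound, let $p$ be any scalar polynomial of length $m\tau$. Obtain $p_j$ from $p$ by restricting its integrals to $t_r<j\tau$, so that $p_0=I_d$ and $p_m=p$. Along a rota, $p_j$ depends only on $k_1,\dots,k_j$. Every term of $p_j-p_{j-1}$ has the left factor $\tilde L_{k_j}$, so $\nu_{k_j}^{\mathrm T}p_j=\nu_{k_j}^{\mathrm T}p_{j-1}$. For $j\ge2$ it follows that

$$\sum_{k_j\ne k_{j-1}}\nu_{k_j}^{\mathrm T}p_j=-\nu_{k_{j-1}}^{\mathrm T}p_{j-1}.$$

Fix $k_1=1$ and sum over the $(N-1)^{m-1}$ choices of $k_2,\dots,k_m$. This gives $\sum\nu_{k_m}^{\mathrm T}p=(-1)^{m-1}\nu_1^{\mathrm T}$. Hence $\varepsilon(m\tau)\ge(N-1)^{1-m}$, and (20) follows.

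Thus no protocol (3) works over $\Sigma$ when $\alpha(A)\tau\ge\ln(N-1)$. The entropy of $\Sigma$ is also $\ln(N-1)/\tau$, which is arbitrarily small for large $\tau$. Assumption 2 therefore cannot be replaced by a universal positive bound on the entropy.

For periodic rotas of bounded period, in contrast, Corollary 1 allows every $\alpha(A)$. Products of kernel projections cannot detect this difference, because they decay at the rate (20) along every rota.

Dynamics in the protocol are needed to exploit periodicity. Take the rota $1,2,1,2,\dots$, the system $\dot x_i=ax_i+u_i$, and the static law $u=-\phi L(t)x$ with any $\phi\in\mathbb R$. The error map over one period is

$$\mathrm e^{2a\tau}\,\mathrm e^{-\phi\tau\tilde L_2}\,\mathrm e^{-\phi\tau\tilde L_1}.$$

Since $\mathrm e^{-\phi\tau\tilde L_k}\succeq\nu_k\nu_k^{\mathrm T}$, its spectral radius is at least $\mathrm e^{2a\tau}/(N-1)^2$. Every constant static gain therefore fails when $a\tau\ge\ln(N-1)$.

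**Remark 2.** A stable time-invariant solution tolerates sufficiently small timing jitter and weight errors. By (4), there is $D_*$ such that the transition matrix of $(e,\eta)$ over $[0,D_*]$ has norm at most $1/4$ on $\Sigma$. The coefficients of this system are affine in $L$. By Grönwall's inequality, there is $\delta_*>0$ such that the norm stays below $1/2$ for any topology $L'$ with $\int_0^{D_*}\|L'-L\|\,dt\le\delta_*$ for some $L\in\Sigma$. The same protocol thus synchronizes over every topology all of whose shifts have this property.

## VI. Proof of the Main Results

### A. Technical Analysis for Arbitrary Classes

*Proof of Theorem 1.* Apply Proposition 1, and then Proposition 2 with $\gamma'$ in place of $\gamma$. ∎

*Proof of Theorem 2.* We first show that $(A,I_n)$ has a contracting error polynomial if and only if $\alpha(A)<\kappa$.

Let $P$ be a contracting error polynomial of length $D$ for $(A,C)$, where $C$ is arbitrary. Necessarily $D>0$. Choose real unit vectors $q_1,q_2$ with $q_2^{\mathrm T}\mathrm e^{AD}q_1=\|\mathrm e^{AD}\|$. Then

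$$p(L)=\|\mathrm e^{AD}\|^{-1}(I_d\otimes q_2^{\mathrm T})\,P(L)\,(I_d\otimes q_1)$$

is a scalar polynomial. Hence $\varepsilon(D)<\|\mathrm e^{AD}\|^{-1}\le \mathrm e^{-\alpha(A)D}$, which gives $\alpha(A)<\kappa$.

Conversely, let $\alpha(A)<\kappa$. There is a scalar polynomial $p$, of some length $D$, with

$$\rho:=\sup_{L\in\Sigma}\|p(L)\|<\mathrm e^{-\alpha(A)D}.$$

Since $\mathrm e^{AD}=\mathrm e^{A(D-t_1)}\mathrm e^{At_1}$, the function $p(L)\otimes \mathrm e^{AD}$ is an error polynomial for $(A,I_n)$. The concatenation of $k$ copies has norm at most $\rho^k\|\mathrm e^{AkD}\|$, which tends to zero.

By this equivalence and Proposition 1, synchronization at rate $\gamma$ implies that $(A,B)$ is stabilizable and that $\alpha(A)+\gamma'<\kappa$ for all $\gamma'\in[0,\gamma)$. This proves 1)⇒3) and the bound $\gamma\le\kappa-\alpha(A)$.

Suppose that 3) holds. Take $\gamma>0$ such that $\alpha(A)+\gamma<\kappa$ and $(A+\gamma I,B)$ is stabilizable. All small $\gamma$ qualify, and all $\gamma<\kappa-\alpha(A)$ qualify if $(A,B)$ is controllable. Proposition 2 gives a stable time-invariant solution with rate $\gamma$. The implication 2)⇒1) is immediate. ∎

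### B. Technical Analysis for Classes of Zero Entropy

*Proof of Theorem 3.* We show that every detectable pair $(A,C)$ has a contracting error polynomial. Let $\mathcal N$ be the unobservable subspace and $\Pi$ the orthogonal projector onto it. By (5), every error polynomial of length $s$ acts on $\mathbb R^d\otimes\mathcal N$ as $I_d\otimes \mathrm e^{As}$. In particular, it leaves this subspace invariant.

*Step 1: Intervals on which the graph is known.* Call the cell $[jh,(j+1)h]$ *steady* if $L(jh)=L((j+1)h)$. A cell contains at most one switch, so $L$ is constant on a steady cell.

Choose an integer $g$ with $gh\ge T+2\tau$, and call $g$ consecutive cells a *window*. Consider a window starting at time $a$, and a graph that is active at some time $t\in[a+\tau,a+\tau+T)$. This graph is active on a half-open interval of length $\tau$ that contains $t$. That interval lies in the window and contains two consecutive grid points, hence a steady cell.

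By Assumption 1, the union of the graphs on the steady cells of a window has a spanning tree. The sum of their reduced Laplacians is therefore nonsingular.

*Step 2: A polynomial for one word.* Put $k=d^2g$ and $D=kh$, and split $[0,D]$ into $d^2$ windows. Fix the $k$-word $\omega$ of a member of $\Sigma$. It determines the steady cells $E$ and their Laplacians $L_E$. Apply Lemma 1 to the $d^2$ sums from Step 1 and multiply out. This gives

$$I_d=\sum_{\mathbf E}\mu_{\mathbf E}\,\tilde L_{E_r}\cdots\tilde L_{E_1},$$

where $\mu_{\mathbf E}\in\mathbb R$ and the sum runs over finitely many nonempty, strictly increasing sequences $\mathbf E=(E_1,\dots,E_r)$ of steady cells.

The Gramian $O_E=\int_E\mathrm e^{A^{\mathrm T}t}C^{\mathrm T}C\mathrm e^{At}dt$ has kernel $\mathcal N$, so its pseudoinverse satisfies $O_E^+O_E=I-\Pi$. Define the error polynomial

$$P_\omega(L)=I_d\otimes \mathrm e^{AD}-\sum_{\mathbf E}\frac{\mu_{\mathbf E}}{h^{r-1}}\int\limits_{E_1\times\dots\times E_r}\tilde L(t_r)\cdots\tilde L(t_1)\otimes \mathrm e^{AD}O_{E_1}^+\mathrm e^{A^{\mathrm T}t_1}C^{\mathrm T}C\mathrm e^{At_1}\,dt_1\cdots dt_r.$$

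If $L\in\Sigma$ has the word $\omega$, then $P_\omega(L)=I_d\otimes \mathrm e^{AD}\Pi$. The range of this matrix lies in $\mathbb R^d\otimes\mathcal N$.

*Step 3: A polynomial for all words.* An $mk$-word consists of $m$ consecutive blocks that share their endpoints. By shift invariance, each block is one of the $W(k)$ possible $k$-words.

We choose $\omega_1,\dots,\omega_m$ greedily. Start with all $W(mk)$ words. At stage $j$, let $\omega_j$ be a most frequent $j$-th block among the remaining words, and delete the words with that block. If no word remains, choose any $k$-word. After $m$ stages, at most

$$W(mk)\Big(1-\frac1{W(k)}\Big)^m$$

words remain. By Assumption 2, this number is below one for large $m$. Fix such an $m$. Then, for every $L\in\Sigma$, there is $j$ such that $\theta_{(j-1)D}L$ has the word $\omega_j$.

Let $P=P_{\omega_m}\diamond\dots\diamond P_{\omega_1}$. For every $L\in\Sigma$, one factor maps the whole space into $\mathbb R^d\otimes\mathcal N$, and the later factors preserve this subspace. Also, $\sup_\Sigma\|P(L)\|$ is finite. By detectability, $\mathrm e^{As}\to0$ on $\mathcal N$. Hence $(I_d\otimes \mathrm e^{As})\diamond P$ is contracting for large $s$.

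*Step 4: Conclusion.* For $n=1$, $A=0$, $C=1$, we have $\mathcal N=\{0\}$, so $P$ vanishes on $\Sigma$. Hence $\kappa=\infty$.

For a stabilizable and detectable triple, $(A+\gamma I,B,C)$ is stabilizable and detectable for small $\gamma>0$. For a controllable and observable triple, this holds for every $\gamma$. Apply Steps 1–3 to $(A+\gamma I,C)$, and then Proposition 2. ∎

*Proof of Corollary 1.* Part 1) follows from Lemma 3 and Theorem 3, and it gives sufficiency in 2).

For necessity in 2), stabilizability follows from Proposition 1. If all $x_i(0)\in\mathcal N$ and $\eta(0)=0$, then $u\equiv0$. Hence $(A,C)$ must be detectable.

If the union graph has no spanning tree, there are two disjoint nonempty node sets, neither of which ever receives from outside itself. Take $\eta(0)=0$, and start the first set at a common state $x^0$ and the second at zero. The inputs vanish on both sets, and their states differ by $\mathrm e^{At}x^0$. Since $A$ is not Hurwitz, this fails to tend to zero for some $x^0$. ∎

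## VII. Conclusion

We have studied uniform exponential synchronization of identical linear systems by linear diffusive protocols that may exchange their states. With relative state measurements, the exact limit on the instability of a stabilizable system is the exponent $\kappa(\Sigma)$, and stable time-invariant protocols cover the whole range below it. For uniformly jointly connected classes with finitely many digraphs and a dwell time, this limit can be finite only if the switching has positive entropy.

These are existence results. The order and gains of the constructed protocols may be very large, and the tolerance in Remark 2 very small. We have not treated protocols of prescribed order, protocols that exchange no controller states, or the Lipschitz nonlinear systems also considered in [1].

## Appendix A: Proof of Lemma 1

Let $U_0=\operatorname{span}\{I_d\}$ and $U_j=U_{j-1}+M_jU_{j-1}$. Then $U_j$ is spanned by the ordered products of $M_1,\dots,M_j$, including the empty product. These subspaces increase, and their dimensions lie between $1$ and $d^2$. Hence $U_j=U_{j-1}$ for some $1\le j\le d^2$.

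For this $j$ we have $M_jU_{j-1}\subseteq U_{j-1}$. Left multiplication by $M_j$ is injective, so $M_jU_{j-1}=U_{j-1}$. Thus $I_d\in M_jU_{j-1}$, and this space is spanned by nonempty ordered products. ∎

## Appendix B: Proof of Lemma 2

From (7),

$$\|\mathcal Vf\|_t\le\Big(\sum_r\ell^r\int\|V_r\|\Big)\|f\|_t.\tag{21}$$

The functions $\psi_k(s)=s^k\mathrm e^{-s}/k!$, $k\ge0$, span a dense subspace of $L^1(0,\infty)$. Indeed, if a bounded function annihilates them all, its Laplace transform vanishes with all derivatives at $1$, so the function is zero almost everywhere. Products of functions of one variable span a dense subspace of $L^1([0,\infty)^{r+1})$.

Each $V_r$ can therefore be approximated in $L^1$ by a finite sum of kernels $M\psi_{k_0}(s_0)\cdots\psi_{k_r}(s_r)$ with constant matrices $M$. By (21), the operator error can be made at most $\epsilon$. If $V_0=0$, no term with $r=0$ is needed.

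The function $\psi_k$ is the impulse response of $(\lambda+1)^{-k-1}$. By (1), the reduced signals of a chain satisfy

$$\tilde\varphi^0=g_0[\tilde f],\qquad\tilde\varphi^k=g_k[(\tilde L\otimes I)\tilde\varphi^{k-1}].$$

So a chain of depth $r$ with zero initial state realizes one such product kernel exactly.

Finally, each chain is a cascade without feedback of stable filters and of multiplications bounded by $\ell$. Induction along the cascade gives the bound on $\tilde\varphi$. It also bounds the response to the initial state by $c\|\varphi(0)\|$. ∎

## Appendix C: Proof of Lemma 3

The set is bounded and closed under shifts, and it has finitely many constant members. A nonconstant member has a period $T_0\in[\tau,T]$ and switching instants $s_1<\dots<s_q$ in $(0,T_0]$, with $q\le T/\tau$. There are finitely many choices for $q$ and for the sequence of graphs in one period.

Given these choices, the $k$-word is determined by the signs of

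$$s_i+lT_0-jh,\qquad1\le i\le q,\quad0\le l,j\le k.$$

These are $O(k^2)$ affine functions of $(s_1,\dots,s_q,T_0)\in\mathbb R^{q+1}$. An arrangement of $M$ hyperplanes in $\mathbb R^{q+1}$ has $O(M^{q+1})$ faces of all dimensions, so there are $O(k^{2q+2})$ sign patterns. Hence $W(k)$ grows at most polynomially. ∎
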